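\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\allowdisplaybreaks
\newtheorem{assumption}{Assumption}
\newtheorem{thm}{Theorem}
\newtheorem{lem}[thm]{Lemma}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\diag}{diag}

\title{Infinite-depth limit and global convergence of multilayer neural networks with mean field training at the edge of chaos}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Global convergence guarantees for fully trained, nonlinear multilayer networks in the mean field regime typically assume that the weights converge, and they provide no rate. The obstacle is that the features move, so the kernel that drives training may degenerate.

We remove this assumption at large depth. The model is a plain fully-connected network with a smooth activation such as $\tanh$ and independent Gaussian weights at the edge of chaos, trained by noiseless gradient descent. We prove that as the width and then the depth tend to infinity, with suitable learning rates, training converges to an explicit forward--backward system of differential equations in the depth variable. The system is the same for all activations, and one parameter $\lambda$ sets the strength of feature learning. We find energy identities that control the system uniformly in the number of steps.

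We then show that for every $\lambda$ and all small enough step sizes, the square loss in this limit tends to zero geometrically. This holds for any finite set of distinct normalized inputs, with arbitrary binary labels or balanced multiclass labels. The guaranteed rate per unit of training time does not depend on $\lambda$ or on the data. The dynamics is not a kernel method: training increases the separation of the classes in the last hidden layer by a factor bounded away from one.
\end{abstract}

\section{Introduction}

Under a mean field (MF) scaling, gradient descent (GD) on a neural network of width $N\to\infty$ approaches a deterministic dynamics in which the hidden features move. This is known for shallow networks \cite{MMN,CB} and for multilayer networks described by a neuronal embedding \cite{NP}. It is also known for multilayer networks with independent weights of variance $1/N$, where the scaling is called the maximal update parameterization \cite{YH,BP}. Finer questions about these limits depend on how fast they reduce the loss. Pham and Nguyen \cite{PN} show that training removes the finite-width fluctuation of the output \emph{provided} the MF limit reaches a global optimum fast enough, and they point out that such rates are missing for multilayer networks. Uniform-in-time width bounds for shallow networks rest on a similar hypothesis \cite{GB}.

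Even convergence without a rate is usually conditional. The theorems of \cite{CB,PPP} for shallow networks and of \cite{PN3,NP} for multilayer networks identify the limit of training as optimal, assuming that it exists in a suitable sense. In the maximal update parameterization, \cite{CYZG} shows that features remain linearly independent at each finite step, and deduces optimality if training comes to rest. Rates are available when the tangent kernel is nearly constant \cite{JGH,COB}, when the network is linear \cite{CCFF}, or when a single layer is trained on linearly independent inputs or features \cite{CVB}. None of these arguments bounds the kernel from below when all layers of a nonlinear network are trained and the kernel changes substantially.

\paragraph*{Contributions.}
We obtain such a bound by taking the depth $L$ to infinity. We work in the maximal update parameterization, with the critical or \emph{edge of chaos} initialization of \cite{Poole,Schoenholz}. There are no skip connections, normalization layers, noise or regularization.

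In Section \ref{sec:limit} we identify the infinite-depth limit of training, for any number of steps and any labels \textbf{(Theorem \ref{thm:limit})}. Limits of training at infinite depth are known for residual networks \cite{TP6,CCM}. For plain networks, earlier work treats the initialization and the kernel regime \cite{HDR,XPS}, activations that are made nearly linear as the depth grows \cite{LNR}, and the size of the first update \cite{Jelassi,CN}. Here the activation is fixed, and the reuse of each weight matrix in the forward and backward passes survives as a Riccati-type coupling. We prove that the limit behaves like a model with bounded second derivatives on bounded sets, with constants independent of the number of steps \textbf{(Theorem \ref{thm:smooth})}.

In Section \ref{sec:global} we prove global convergence, at a geometric rate for the square loss \textbf{(Theorem \ref{thm:global})}. There is no assumption on the trajectory, and no smallness condition on the labels or on the strength of feature learning. We also prove that the learned kernel differs from the initial one at leading order \textbf{(Theorem \ref{thm:feature})}. The convergence proof combines Theorems \ref{thm:limit} and \ref{thm:smooth} with two known ideas. One is the reduction of an MF dynamics by symmetry, as in \cite{MMN}. In our case the symmetry is produced by depth and is not assumed of the inputs. The other is the monotonicity of the normalized margin \cite{LL}, which we apply to the last layer alone.

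\paragraph*{Limitations and potential extensions.}
The limits are taken in the order width, depth, number of steps. So every prescribed accuracy is reached by finite networks, in a number of steps independent of their size, but we do not bound the size required. Global convergence at a fixed depth remains open. Our initialization is not the neuronal embedding of \cite{NP,PN}, so we do not verify the hypothesis of \cite{PN} in their model.

Theorem \ref{thm:global} covers binary labels in any proportion and balanced multiclass labels, but not general regression targets. We use one learning rate for the hidden layers and another for the last layer, and we optimize the output bias exactly. At the edge of chaos, features of different inputs are at distance of order $L^{-1/2}$, and feature learning takes place at this scale. Finally, as for the deep tangent kernel \cite{XPS}, the limit forgets the distances between inputs. Our results therefore concern optimization and not generalization. Inputs whose mutual distances shrink like $L^{-1/2}$ are a natural setting in which to study the latter.

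\paragraph*{Notations.}
$C$ and $c$ are positive constants whose values may vary. We write $\circ$ for the entrywise product and $\kappa^\alpha$ for row $\alpha$ of a matrix $\kappa$. The norm $|\cdot|$ is Euclidean, also on tensor products.

\section{Background on the MF limit and assumptions}\label{sec:background}

\paragraph*{Multilayer network.}
The network has $L$ hidden layers of width $N$ and $K$ outputs:
\[
\mathbf h_1=W_1x+\sigma_b\beta_1,\qquad
\mathbf h_{l+1}=N^{-1/2}W_{l+1}\mathbf a_l+\sigma_b\beta_{l+1},\qquad
\mathbf a_l=\varphi(\mathbf h_l),\qquad
\mathbf f(x)=N^{-1}W_{L+1}\mathbf a_L\in\R^K .
\]
All entries of the weights $W_l$ and biases $\beta_l$ are initially independent $\mathcal N(0,1)$. Given inputs $x_1,\dots,x_n$, we run GD on $\cL(\mathbf f(x_1),\dots,\mathbf f(x_n))$. The learning rate is $N\eta_{\rm out}$ for $W_{L+1}$ and $N\eta_{\rm hid}$ for all other weights and biases.

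\paragraph*{Set of assumptions.}
\begin{assumption}\label{as:1}
\begin{itemize}
\item (Regularity) $\varphi$ is smooth, and it and each of its derivatives are bounded.
\item (Edge of chaos) $\sigma_b>0$, and for some $q>0$ and $z\sim\mathcal N(0,q)$,
\[
\E\varphi(z)^2+\sigma_b^2=q,\qquad \E\varphi'(z)^2=1,\qquad \chi_*:=1+\E\varphi(z)\varphi''(z)\in(-1,1).
\]
\item (Inputs) The $x_i$ are distinct, and $|x_i|^2+\sigma_b^2=q$.
\item (Loss) $\cL$ has a Lipschitz gradient, and is unchanged when one vector is added to all $n$ outputs.
\end{itemize}
\end{assumption}

The first two items hold for $\varphi=\sigma_w\tanh$ and any $q$. The second equation determines $\sigma_w$. The first determines $\sigma_b$, which is positive by the Gaussian Poincar\'e inequality. Moreover $\chi_*=\E[z\varphi\varphi']/q>0$, and $\chi_*<1$ because $\varphi\varphi''<0$ away from $0$. Any finite set of distinct inputs satisfies the third item after rescaling and appending a coordinate. The last item holds for
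\begin{equation}\label{eq:loss}
\cL(f_1,\dots,f_n)=\min_{v\in\R^K}\sum_i\ell(y_i,f_i+v),
\end{equation}
where $\ell$ is the square loss $\frac12|y-f|^2$, or the logistic or cross-entropy loss with every class present. Indeed, partial minimization of a convex function preserves convexity and quadratic upper bounds.

Put $s=\E\varphi''(z)^2>0$ and $p=\E\varphi'(z)^4$. For fixed $\eta,\lambda>0$ we take
\begin{equation}\label{eq:rates}
\eta_{\rm out}=\frac{\eta sL}{2},\qquad \eta_{\rm hid}=\frac{2\lambda\eta}{psqL^3},\qquad\text{and we write}\qquad
\epsilon=\frac1L\sqrt{\frac2{ps}},\qquad \mu=\sqrt{\frac s{2p}} .
\end{equation}

\paragraph*{Mean field limit.}
Fix a number of steps $T$. A \emph{pass} $\alpha=(t,i)$ is the evaluation of input $i=i(\alpha)$ after $t\le T$ steps. We write $\delta\prec\alpha$ if $\delta$ belongs to an earlier step than $\alpha$. The \emph{residual} $r_\alpha\in\R^K$ is the gradient of $\cL$ in the $i$-th output at step $t$. The residuals of each step sum to zero. We normalize the backward signals as
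\[
\mathbf b_L=\epsilon W_{L+1}^\top r_\alpha,\qquad \mathbf g_l=\varphi'(\mathbf h_l)\circ\mathbf b_l,\qquad \mathbf b_{l-1}=N^{-1/2}W_l^\top\mathbf g_l .
\]

We use the master theorem of tensor programs \cite{TP3,YH}. It concerns a finite computation built from Gaussian vectors, products with matrices of independent $\mathcal N(0,1/N)$ entries and their transposes, and pseudo-Lipschitz coordinatewise maps that may depend on earlier empirical averages. It states that averages of pseudo-Lipschitz functions of the coordinates converge almost surely to expectations of scalar random variables, formed by the following rule. A product $Wx$ becomes a centered Gaussian variable plus a correction. The Gaussian parts of $Wx$ and $Wx'$ have covariance $\E[xx']$, and are independent of those of $W^\top$, of the other matrices and of the initial vectors. The correction is the sum, over earlier products $W^\top x'$, of $x'$ times the expected derivative of $x$ in the Gaussian part of $W^\top x'$.

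Write each trained matrix as its initial value plus rank-one updates. The theorem then describes a neuron of layer $l$ by the following random vectors, indexed by passes:
\begin{equation}\label{eq:site}
h=z+\epsilon\,\kappa_l\,g,\qquad a=\varphi(h),\qquad b=w+\mu\,m_l\,a,\qquad g=\varphi'(h)\circ b .
\end{equation}
Here $z\sim\mathcal N(0,\Sigma_l)$ and $w\sim\mathcal N(0,\Gamma_l)$ are independent, and
\begin{equation}\label{eq:rec}
\begin{aligned}
\Sigma_{l+1}^{\alpha\beta}&=\E[a^\alpha a^\beta]+\sigma_b^2,&
\kappa_{l+1}&=\frac1\epsilon\,\E\frac{\partial a}{\partial w}-\frac1{qL}\,P\circ\Sigma_{l+1},\\
\Gamma_{l-1}^{\alpha\beta}&=\E[g^\alpha g^\beta],&
m_{l-1}&=\frac1\mu\,\E\frac{\partial g}{\partial z}-\frac{\epsilon}{\mu qL}\,P\circ\Gamma_{l-1}.
\end{aligned}
\end{equation}
The training updates enter through
\begin{equation}\label{eq:PR}
P^{\alpha\delta}=\lambda\eta\,\mathbf 1_{\delta\prec\alpha},\qquad R^{\alpha\delta}=\eta\ip{r_\alpha}{r_\delta}\mathbf 1_{\delta\prec\alpha}.
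\end{equation}
The boundary values are $\Sigma_1^{\alpha\beta}=\ip{x_{i(\alpha)}}{x_{i(\beta)}}+\sigma_b^2$, $\kappa_1=-P\circ\Sigma_1/(qL)$, $\Gamma_L^{\alpha\beta}=\epsilon^2\ip{r_\alpha}{r_\beta}$ and $m_L=-R$. The residuals are computed from the limiting outputs. In terms of layer $L$ these are
\begin{equation}\label{eq:out}
f_L^\alpha=\sum_{\delta\prec\alpha}r_\delta\Big(\epsilon\,\E\frac{\partial a^\alpha}{\partial w^\delta}-\eta_{\rm out}\E[a^\delta a^\alpha]\Big),
\end{equation}
where the first term is the contribution of the initial $W_{L+1}$, after Gaussian integration by parts.

The system is \emph{causal}: $\kappa^{\alpha\delta}=0$ unless $\delta\prec\alpha$, and $m^{\alpha\delta}=0$ unless $\delta\prec\alpha$ or $\delta=\alpha$. It is solved one step at a time, by a forward sweep followed by a backward sweep. It also makes sense for any \emph{admissible} arrays $P,R$, by which we mean that they vanish unless $\delta\prec\alpha$ and that the rows of $R$ sum to zero.

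\section{Limit system for infinite depth}\label{sec:limit}

\subsection{The forward--backward equations}

Let $u\in(0,1]$ denote relative depth. The unknowns are $C^1$ matrices $X,\Gamma,\kappa,m$ indexed by passes. We require that $X$ and $\Gamma$ be symmetric, that $X$ have nonnegative entries and zero diagonal, that $\kappa$ and $m$ be causal, and that the rows of $m$ sum to zero. The equations are
\begin{equation}\label{eq:ode}
\begin{aligned}
\partial_uX^{\alpha\beta}&=-\tfrac12(X^{\alpha\beta})^2+(\kappa^\alpha-\kappa^\beta)\Gamma(\kappa^\alpha-\kappa^\beta)^\top+(\kappa^\alpha-\kappa^\beta)\,m\,(X^\beta-X^\alpha)^\top,\\
\partial_u\kappa&=-X\circ\kappa+\kappa m\kappa-P,\\
-\partial_u\Gamma&=-X\circ\Gamma-\tfrac12mXm^\top+m\kappa\Gamma+\Gamma\kappa^\top m^\top,\\
-\partial_um^{\alpha\beta}&=-X^{\alpha\beta}m^{\alpha\beta}+(m\kappa m)^{\alpha\beta}+2\kappa^{\alpha\beta}\Gamma^{\alpha\beta}\qquad(\alpha\ne\beta),
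\end{aligned}
\end{equation}
with the boundary conditions
\begin{equation}\label{eq:bc}
\kappa(u)\to0,\quad X^{\alpha\beta}(u)-\frac2u\mathbf 1_{i(\alpha)\ne i(\beta)}\to0\quad(u\to0);\qquad \Gamma(1)=0,\quad m(1)=-R .
\end{equation}

\begin{thm}[Infinite-depth limit]\label{thm:limit}
For all admissible $P,R$, the problem \eqref{eq:ode}--\eqref{eq:bc} has a unique solution. For each $u$, $X(u)$ is a matrix of squared Euclidean distances and $\Gamma(u)$ is positive semidefinite. Moreover $\Gamma$ is bounded on $(0,1]$.

Let Assumption \ref{as:1} hold. Define $P,R$ step by step by \eqref{eq:PR}, with residuals computed from the outputs
\begin{equation}\label{eq:f}
f^\alpha=\frac\eta2\sum_{\delta\prec\alpha}X^{\alpha\delta}(1)\,r_\delta .
\end{equation}
Then for all passes $\alpha,\beta$ and all $u\in(0,1]$, almost surely,
\[
\lim_{L\to\infty}\lim_{N\to\infty}\mathbf f^\alpha=f^\alpha,\qquad
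\lim_{L\to\infty}\lim_{N\to\infty}\frac{sL}{2N}\big|\mathbf a^\alpha_{\lceil uL\rceil}-\mathbf a^\beta_{\lceil uL\rceil}\big|^2=X^{\alpha\beta}(u).
\]
\end{thm}

Neither the activation nor the positions of the inputs appear in \eqref{eq:ode}--\eqref{eq:f}.

\subsection{Regularity uniform in the number of steps}

The system gains rows at every step and is quadratic in $(\kappa,m)$, so entrywise estimates deteriorate as $T$ grows. The useful estimates are geometric. For each $u$, choose points $a^\alpha(u)$ and vectors $g^\alpha(u)$ in Euclidean spaces with
\[
|a^\alpha-a^\beta|^2=X^{\alpha\beta},\qquad \ip{g^\alpha}{g^\beta}=\Gamma^{\alpha\beta}.
\]
Define
\[
U^\alpha=\sum_\delta P^{\alpha\delta}g^\delta,\qquad \nu^\alpha=\sum_\delta m^{\alpha\delta}a^\delta,\qquad \|U\|^2=\int_0^1|U(u)|^2\,du .
\]
One may read $-U^\alpha$ as the displacement of the hidden weights, and $\nu^\alpha(1)$ as the signal that the last layer sends backward.

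\begin{thm}[Regularity]\label{thm:smooth}
For every $B$ there is $C_B$, depending only on $B$, with the following property. For any $T$, any admissible $P,R$, and any passes with $i(\alpha)=i(\beta)$ and $\|U^\alpha\|,\|U^\beta\|\le B$,
\begin{gather}
\sup_u|a^\alpha-a^\beta|\le C_B\|U^\alpha-U^\beta\|,\qquad \sup_u|g^\beta|\le C_B|\nu^\beta(1)|,\label{eq:lip}\\
\Big|\ip{\nu^\beta(1)}{a^\alpha(1)-a^\beta(1)}+\int_0^1\ip{g^\beta}{U^\alpha-U^\beta}\,du\Big|\le C_B|\nu^\beta(1)|\,\|U^\alpha-U^\beta\|^2 .\label{eq:taylor}
\end{gather}
\end{thm}

\subsection{A heuristic derivation and discussion}

\paragraph*{A heuristic argument.}
At the edge of chaos, the squared distance between the features of two inputs is about $4/(sl)$ in layer $l$, whatever it was initially \cite{HDR}. This gives the term $-X^2/2$ and the condition $X\sim2/u$. The derivatives $\varphi'$ along two passes decorrelate by $X/L$ per layer, which gives the three damping terms.

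Now suppose that training shifts the preactivations by order $\epsilon$ in the direction of a backward signal. That direction was produced by the transpose of the next weight matrix, so the matrix both transmits the shift and adds a fresh component of comparable size. These $L$ fresh components add in quadrature to $\epsilon\sqrt L$. The same amplification is found for the first update in \cite{Jelassi,CN}. It matches the distance $L^{-1/2}$ between inputs when $\epsilon\asymp1/L$, which is the choice \eqref{eq:rates}.

\paragraph*{Technical difficulties.}
The expansion behind \eqref{eq:ode} fails in the first layers, where the inputs are far apart. There we show that the entries of $m$ connecting different inputs have already been damped. For Theorem \ref{thm:smooth}, the difficulty is that $\partial_u|\nu^\beta|^2$ involves a tensor of rank two, which suggests an infinite hierarchy of estimates. The hierarchy closes because the squared norm of this tensor is dissipated by the forward equations. The additional tensors needed for \eqref{eq:taylor} are dissipated in the same way.

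\section{Global convergence and feature learning}\label{sec:global}

\begin{assumption}\label{as:2}
The loss is \eqref{eq:loss}, and one of the following holds.
\begin{itemize}
\item $K=1$, the labels take exactly two values, and $\ell$ is the square or logistic loss.
\item $K\ge2$, the labels are one-hot with classes of equal size, and $\ell$ is the square or cross-entropy loss.
\end{itemize}
\end{assumption}

No relation between inputs and labels is assumed. Let $\bar y$ be the mean label, and put $Y^2=\sum_i|y_i-\bar y|^2$ and $\hat y_i=(y_i-\bar y)/Y$. Let $\cL_t$ be the limit of the training loss after $t$ steps, as $N\to\infty$ and then $L\to\infty$.

\begin{thm}[Global convergence]\label{thm:global}
Let Assumptions \ref{as:1} and \ref{as:2} hold, and let $\lambda>0$ be arbitrary.
\begin{enumerate}
\item[(a)] For the square loss and any $\delta\in(0,\frac12]$, there is $\eta_0>0$, depending only on $\lambda$, $\delta$ and the labels, such that for $\eta\le\eta_0$,
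\[
\cL_t\le\big(1-(1-\delta)\eta\big)^{2t}\cL_0\qquad\text{for all }t\ge0 .
\]
\item[(b)] For the logistic or cross-entropy loss and any $\omega>0$, there are $\eta_0>0$ and $C$ such that, for $\eta\le\eta_0$, we have $\cL_t\le\omega$ at some step $t\le C/\eta$. Here $C$ depends only on $\omega$ and the labels, and $\eta_0$ depends in addition on $\lambda$.
\end{enumerate}
\end{thm}

With frozen hidden layers, the square loss equals $(1-\eta)^{2t}\cL_0$. So for small steps, no amount of feature learning worsens this rate. To see that features are indeed learned, define
\[
A_t=\sum_i\hat y_i\otimes a^{(t,i)}(1).
\]
We have $|A_0|=1$. For binary labels, Theorem \ref{thm:limit} identifies $|A_t|$ as the distance between the two class means in the last hidden layer, divided by its initial value. In general, $|A_t|^2$ is the quadratic form of the last layer's feature kernel at the centered labels, divided by its initial value.

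\begin{thm}[Feature learning]\label{thm:feature}
In the setting of Theorem \ref{thm:global}(a), there is $c>0$, depending only on $n$, such that for all sufficiently small $\eta$,
\[
\liminf_{t\to\infty}|A_t|\ge1+c\min(\lambda Y^2,1).
\]
\end{thm}

Here is the idea of both proofs. The limit system is invariant under permutations of the inputs, so the centered outputs equal $F_t\hat y$ for a scalar $F_t$. We have $F=\ip VA$, where $V$ represents the last layer. For infinitesimal steps and after a change of time, $\dot V=A$ and $\dot F=|A|^2+\lambda\|G\|^2$, where $G$ is the gradient in the hidden layers. These equations force $F/|V|$ to increase from its initial value $1$. Since $|A|\ge F/|V|$, the kernel cannot degenerate in the direction of the residual. Theorem \ref{thm:smooth} makes this argument valid for a fixed positive step size and infinitely many steps.

\newpage
\appendix

\noindent The appendices contain the proofs.
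\begin{itemize}
\item Appendix \ref{app:pre} collects Gaussian expansions and the behavior at initialization.
\item Appendix \ref{app:limit} takes the depth to infinity and proves Theorem \ref{thm:limit}.
\item Appendix \ref{app:energy} derives the energy identities and proves Theorem \ref{thm:smooth}.
\item Appendix \ref{app:global} proves Theorems \ref{thm:global} and \ref{thm:feature}.
\end{itemize}

\section{Preliminaries}\label{app:pre}

In Appendices \ref{app:pre} and \ref{app:limit}, $T$ is fixed and $L$ is large. We consider \eqref{eq:site}--\eqref{eq:rec} with admissible arrays $P,R$ that converge as $L\to\infty$, and with a positive semidefinite $\Gamma_L$ that tends to $0$. Constants do not depend on $l$ or $L$. For random variables, $O(\cdot)$ denotes a bound in every $L^k$ norm, $k<\infty$. We write $u=l/L$, $\bar\alpha=(0,i(\alpha))$, and
\[
d_l^{\alpha\beta}=\E(z^\alpha-z^\beta)^2,\qquad X_l=\frac{sL}2\,d_l,\qquad \chi_l^{\alpha\beta}=\E\varphi'(z^\alpha)\varphi'(z^\beta).
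\]

\paragraph*{Gaussian expansions.}
The derivative of a Gaussian expectation in its covariance is half the expected Hessian of the integrand. The expectations below therefore have bounded derivatives of all orders on the convex set of covariance matrices. Let $z,z'$ be jointly centered Gaussian, with variances within $\iota$ of $q$ and $\E(z-z')^2=d$. Taylor expansion in the two variances and $d$, around $(q,q,0)$, gives
\begin{equation}\label{eq:gauss}
\begin{aligned}
\E\varphi'(z)\varphi'(z')&=1-sd/2+O(d^2+\iota),\\
\E(\varphi(z)-\varphi(z'))^2&=d-sd^2/4+O(d^3+\iota d+\iota^2),\\
\E\varphi''(z)\varphi(z')&=\chi_*-1+O(d+\iota),\\
\E\varphi(z)^2+\sigma_b^2-q&=\chi_*(\E z^2-q)+O\big((\E z^2-q)^2\big).
\end{aligned}
\end{equation}
In the second line, the derivative in $\E z^2$ is $\E(\varphi'^2+\varphi\varphi'')(z)-\E\varphi''(z)\varphi(z')-\E\varphi'(z)\varphi'(z')$, which vanishes at the base point. By Cauchy--Schwarz we also have $|\E\varphi'(z)\varphi'(z')|\le1+O(\iota)$.

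\paragraph*{Initialization.}
The next fact is known \cite{HDR}. We include its short proof.

\begin{lem}\label{lem:init}
For distinct passes $\alpha,\beta$ of step $0$, we have $\Sigma_l^{\alpha\alpha}=q$, the sequence $d_l^{\alpha\beta}$ does not depend on $L$, and $l\,d_l^{\alpha\beta}\to4/s$.
\end{lem}
\begin{proof}
At step $0$ we have $h=z$, so the variance stays at $q$. By Hermite expansion, the correlation evolves under a map $x\mapsto\sum_kc_kx^k$ with $c_k\ge0$ and $\sum c_k=\sum kc_k=1$. Since $s>0$, some $c_k$ with $k\ge2$ is positive. The map thus sends each $x\in(-1,1)$ into $(x,1)$, because $1-x^k<k(1-x)$ for $k\ge2$. The first correlation lies in $(-1,1)$, since the inputs are distinct and $\sigma_b>0$. Hence $0<d_l\to0$, and \eqref{eq:gauss} gives $1/d_{l+1}-1/d_l\to s/4$.
\end{proof}

\paragraph*{Derivatives.}
Put $D=\diag\varphi'(h)$ and $H=\diag(\varphi''(h)\circ b)+\mu Dm_lD$. Differentiating \eqref{eq:site} gives
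\begin{equation}\label{eq:der}
\frac1\epsilon\frac{\partial a}{\partial w}=D\kappa_l(I-\epsilon H\kappa_l)^{-1}D,\qquad
\frac{\partial g}{\partial z}=H(I-\epsilon\kappa_lH)^{-1}.
\end{equation}
By causality, both inverses are finite geometric series.

\section{The infinite-depth limit: Proof of Theorem \ref{thm:limit}}\label{app:limit}

\subsection{A priori estimates}

\begin{lem}\label{lem:apriori}
For all passes and all layers, including $l=L+1$ in \eqref{eq:F},
\begin{gather}
|\kappa_l^\alpha|\le Cu,\qquad |\Sigma_l^{\alpha\alpha}-q|\le CuL^{-3/2},\qquad d_l^{\alpha\bar\alpha}\le Cu^3/L,\label{eq:F}\\
\Gamma_l^{\beta\beta}+|m_l^\beta|\le C,\qquad \Big|\sum_\delta m_l^{\beta\delta}\Big|\le C/L,\qquad |m_l^{\beta\delta}|\le Cu\ \text{ if }i(\beta)\ne i(\delta).\label{eq:B}
\end{gather}
\end{lem}
\begin{proof}
We use induction on the step. By Lemma \ref{lem:init} and the triangle inequality, \eqref{eq:F} implies $d_l^{\beta\delta}\le C/l$ always, and $d_l^{\beta\delta}\le C/L$ if $i(\beta)=i(\delta)$. Together with \eqref{eq:B} this gives
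\begin{equation}\label{eq:nu}
\sum_\delta|m_l^{\beta\delta}|\,d_l^{\beta\delta}\le C/L,\qquad
\bar\nu^\beta:=\mu\sum_\delta m_l^{\beta\delta}\varphi(z^\delta)=O(L^{-1/2}).
\end{equation}
So each pass $\gamma$ already treated satisfies $h^\gamma-z^\gamma=O(1/L)$ and $g^\gamma=\varphi'(z^\gamma)w^\gamma+O(L^{-1/2})$.

\emph{Step 1: a new forward pass $\alpha$.} The preceding expansion gives
\begin{equation}\label{eq:xi}
h^\alpha-z^\alpha=\xi^\alpha+O(|\kappa_l^\alpha|L^{-3/2}),\qquad \xi^\alpha:=\epsilon\sum_\gamma\kappa_l^{\alpha\gamma}\varphi'(z^\gamma)w^\gamma .
\end{equation}
The variable $\xi^\alpha$ is $O(|\kappa_l^\alpha|/L)$ and is odd in $w$, so it is orthogonal to all functions of $z$.

Suppose that $|\kappa_l^\alpha|\le C'$ and $|\Sigma_l^{\alpha\alpha}-q|\le1/L$, and write $O'$ for bounds that may depend on $C'$. Then \eqref{eq:xi} and \eqref{eq:gauss} give
\begin{equation}\label{eq:DD}
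\E\varphi'(h^\alpha)\varphi'(h^\delta)=\chi_l^{\alpha\delta}+O'(L^{-3/2})\qquad(\delta\prec\alpha)
\end{equation}
and
\[
|\Sigma_{l+1}^{\alpha\alpha}-q|\le(|\chi_*|+C/L)\,|\Sigma_l^{\alpha\alpha}-q|+O'(|\kappa_l^\alpha|L^{-3/2}).
\]
Row $\alpha$ of the first formula in \eqref{eq:der} involves only those rows of $H$ that belong to earlier steps. Hence, for large $L$,
\[
|\kappa_{l+1}^\alpha|\le(1+C/L)|\kappa_l^\alpha|+C/L,
\]
with $C$ independent of $C'$. Initially $|\kappa_1^\alpha|\le C/L$ and $\Sigma_1^{\alpha\alpha}=q$. Taking $C'$ large, induction on $l$ maintains the two suppositions and proves the first two bounds in \eqref{eq:F}.

Next, $a^\alpha-a^{\bar\alpha}=\varphi(z^\alpha)-\varphi(z^{\bar\alpha})+\varphi'(z^\alpha)\xi^\alpha+O(uL^{-3/2})$. As long as $d_l=d_l^{\alpha\bar\alpha}$ is below a small constant, \eqref{eq:gauss} and the orthogonality of $\xi^\alpha$ yield
\[
d_{l+1}\le(1+C/L)d_l+Cu\sqrt{d_l}\,L^{-3/2}+Cu^2L^{-2}\le(1+C/L)d_l+Cu^2L^{-2}.
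\]
Since $d_1=0$, the third bound follows.

\emph{Step 2: a new backward pass $\beta$.} Let $\varsigma_l=\sum_\delta m_l^{\beta\delta}$. Let $Q_l$ be the largest of the numbers $(\Gamma_j^{\beta\beta})^{1/2}$, $|\varsigma_j|$ and $|m_j^{\beta\delta}|$, over $j\ge l$ and $\delta\ne\beta$. Then $Q_L\le C$ and $\varsigma_L=0$. Both $b^\beta$ and row $\beta$ of $H$ are $O(Q_l)$. In \eqref{eq:der}, replacing $h$ by $z$ and dropping the inverse changes row $\beta$ by $O(Q_l/L)$. Using \eqref{eq:gauss} for the row sum, we get
\begin{align}
m_{l-1}^{\beta\delta}&=\chi_l^{\beta\delta}m_l^{\beta\delta}+O(Q_l/L)\qquad(\delta\ne\beta),\label{eq:moff}\\
\varsigma_{l-1}&=\chi_*\varsigma_l+O\Big(\sum_\delta|m_l^{\beta\delta}|\,d_l^{\beta\delta}+Q_l/L\Big).\label{eq:msum}
\end{align}
We always have $|\chi_l^{\beta\delta}|\le1+C/L$. If $i(\beta)\ne i(\delta)$, then $0.9\,d_l^{\bar\beta\bar\delta}-C/L\le d_l^{\beta\delta}\le C/l$. In that case Lemma \ref{lem:init} and \eqref{eq:gauss} give $|\chi_l^{\beta\delta}|\le1-3/(2l)+C/L$ for all $l$ beyond a constant. Iterating \eqref{eq:moff},
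\[
|m_l^{\beta\delta}|\le CQ_l\Big(u^{3/2}+\frac1L\sum_{j\ge l}(l/j)^{3/2}\Big)\le CQ_lu .
\]
The error in \eqref{eq:msum} is therefore $O(Q_l/L)$. Since $|\chi_*|<1$, we obtain $|\varsigma_l|+|\varsigma_{l-1}|\le CQ_l/L$. As in \eqref{eq:nu}, it follows that $\bar\nu^\beta=O(Q_lL^{-1/2})$.

Finally, $g^\beta=\varphi'(z^\beta)(w^\beta+\bar\nu^\beta)+O(Q_l/L)$, and $\bar\nu^\beta$ is a function of $z$ alone. Hence $\Gamma_{l-1}^{\beta\beta}\le\Gamma_l^{\beta\beta}+CQ_l^2/L$. Altogether $Q_{l-1}\le(1+C/L)Q_l$. So $Q_l\le C$, which proves \eqref{eq:B}.
\end{proof}

\subsection{Expansion across one layer}

\begin{lem}\label{lem:layer}
Fix $u_0>0$. For $l\ge u_0L$, the quantities $L(X_{l+1}-X_l)$, $L(\kappa_{l+1}-\kappa_l)$, $L(\Gamma_{l-1}-\Gamma_l)$ and the off-diagonal part of $L(m_{l-1}-m_l)$ equal the four right-hand sides of \eqref{eq:ode}, evaluated at $(X_l,\Gamma_l,\kappa_l,m_l)$, up to $O(L^{-1/2})$.
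\end{lem}
\begin{proof}
We drop the index $l$, and let constants depend on $u_0$. All $d^{\alpha\beta}$ are now $O(1/L)$, and $\chi^{\alpha\beta}=1-X^{\alpha\beta}/L+O(L^{-3/2})$. Put $z_*=z^{(0,1)}$, $\zeta^\alpha=z^\alpha-z_*=O(L^{-1/2})$ and $\phi=\varphi'(z_*)$. Since $\E\zeta^\alpha z_*=O(1/L)$, Gaussian integration by parts gives
\[
\E[\phi^4\zeta^\alpha\zeta^\beta]=p\,\E[\zeta^\alpha\zeta^\beta]+O(L^{-2}).
\]
For bounded row vectors $c,c'$ whose entries sum to $O(1/L)$, such as the rows of $m$, we have
\[
\E[(c\zeta)(c'\zeta)]=-\frac1{sL}\,cXc'^\top+O(L^{-2}).
\]
The constants in \eqref{eq:rates} satisfy
\[
p\epsilon\mu=\frac1L,\qquad \frac{sL}2\,p\epsilon^2=\frac1L,\qquad p\mu^2=\frac s2,\qquad \frac{s\epsilon}\mu=\frac2L .
\]

\emph{Backward covariance.} We have $\bar\nu=\mu\phi\,m\zeta+O(1/L)$ and $\xi=\epsilon\phi\,\kappa w+O(L^{-3/2})$. Substituting \eqref{eq:xi} into \eqref{eq:site},
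\[
g^\beta=\varphi'(z^\beta)w^\beta+\varphi'(z^\beta)\bar\nu^\beta+\mu\epsilon\phi^3(m\kappa w)^\beta+\varphi''(z^\beta)\xi^\beta w^\beta+O(L^{-3/2}).
\]
The four terms have orders $1$, $L^{-1/2}$, $L^{-1}$ and $L^{-1}$. The first and third are odd in $w$, and the other two are even. Thus
\[
\E[gg^\top]=\chi\circ\Gamma+p\mu^2\,\E[(m\zeta)(m\zeta)^\top]+p\mu\epsilon(m\kappa\Gamma+\Gamma\kappa^\top m^\top)+O(L^{-3/2}).
\]

\emph{Forward distances.} Inserting this expansion of $g$ into $h=z+\epsilon\kappa g$ gives
\[
a^\alpha=\varphi(z^\alpha)+\varphi'(z^\alpha)\xi^\alpha+\epsilon\mu\phi^3(\kappa m\zeta)^\alpha+O(L^{-2}).
\]
Only the second term is odd in $w$. Also $\varphi(z^\alpha)-\varphi(z^\beta)=\phi\,(\zeta^\alpha-\zeta^\beta)+O(1/L)$. With $k=\kappa^\alpha-\kappa^\beta$ and $d=d^{\alpha\beta}$, \eqref{eq:gauss} gives
\[
\E(a^\alpha-a^\beta)^2=d-\frac s4d^2+p\epsilon^2k\Gamma k^\top+2p\epsilon\mu\,\E[(km\zeta)(\zeta^\alpha-\zeta^\beta)]+O(L^{-5/2}).
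\]

\emph{Responses.} We have $D=\phi I+O(L^{-1/2})$ and $H=\varphi''(z_*)\diag(w)+\mu\phi^2m+O(L^{-1/2})$. Expand \eqref{eq:der} to first order in $\epsilon$, and use \eqref{eq:DD} for the leading terms. This gives
\begin{align*}
\frac1\epsilon\E\frac{\partial a}{\partial w}&=\chi\circ\kappa+p\epsilon\mu\,\kappa m\kappa+O(L^{-3/2}),\\
\frac1\mu\E\frac{\partial g}{\partial z}&=\chi\circ m+\frac{s\epsilon}\mu\,\kappa\circ\Gamma+p\epsilon\mu\,m\kappa m+O(L^{-3/2})\quad\text{off the diagonal}.
\end{align*}
The training terms in \eqref{eq:rec} are $-P/L+O(L^{-2})$ for $\kappa$, and $O(L^{-2})$ for $m$. Substituting the values of the constants proves the lemma.
\end{proof}

\subsection{Proof of Theorem \ref{thm:limit}}

\begin{proof}
\emph{Existence.} Interpolate $(X_l,\Gamma_l,\kappa_l,m_l)$ linearly in $u$. By Lemmas \ref{lem:apriori} and \ref{lem:layer}, these functions are bounded and uniformly Lipschitz on each $[u_0,1]$. For the diagonal of $m$ this follows from the bound on row sums. So every subsequence has a further subsequence that converges locally uniformly to a solution of \eqref{eq:ode}.

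The limit has the stated positivity properties, and satisfies the conditions at $u=1$. By Lemmas \ref{lem:init} and \ref{lem:apriori}, $\Gamma$ and $m$ are bounded, and
\begin{equation}\label{eq:near0}
\kappa=O(u),\qquad X^{\alpha\beta}=\frac2u\mathbf 1_{i(\alpha)\ne i(\beta)}+O(u),\qquad m^{\beta\delta}=O(u)\ \text{ if }i(\beta)\ne i(\delta).
\end{equation}
For the middle estimate, apply the triangle inequality to $\sqrt X$, using $X^{\alpha\bar\alpha}=O(u^3)$. This proves \eqref{eq:bc}.

\emph{Uniqueness.} Compare this solution with any other, and suppose that they agree on all steps before $t$. For $\alpha$ in step $t$, the unknowns $\kappa^\alpha$ and $(X^{\alpha\beta})_{\beta\prec\alpha}$ satisfy a closed system. For $\beta,\gamma\prec\alpha$, the coefficient
\[
\sum_\delta m^{\gamma\delta}(X^{\beta\delta}-X^{\alpha\delta})=\sum_\delta m^{\gamma\delta}\big[(X^{\beta\delta}-X^{\beta\gamma})-(X^{\alpha\delta}-X^{\alpha\gamma})\big]
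\]
is bounded for the first solution, by \eqref{eq:near0}. Subtract the equations of the two solutions. The only unbounded coefficients come from $-X^2/2$ and $-X\circ\kappa$, and they are damping coefficients because $X\ge0$. So the squared norm $\Delta$ of the difference satisfies $\Delta'\le C\Delta$ and $\Delta(0+)=0$. Hence $\Delta=0$.

For $\alpha,\beta$ both in step $t$, the entry $X^{\alpha\beta}$ solves $X'=-X^2/2+(\text{known terms})$, and the same argument applies. The backward unknowns of step $t$ then solve a linear system with continuous coefficients on $(0,1]$ and prescribed values at $1$. This proves uniqueness, and hence convergence of the whole sequence.

\emph{Gradient descent.} Suppose that the residuals before step $t$ converge as $L\to\infty$. The forward quantities of step $t$ do not depend on later residuals, so they converge by what we have proved. In \eqref{eq:out} the first term is $O(L^{-2})$. Also $\E[a^\delta a^\alpha]=q-\sigma_b^2-d_{L+1}^{\alpha\delta}/2+O(L^{-3/2})$, and the residuals of each step sum to zero. So $f_L^\alpha$ converges to \eqref{eq:f}, and the residuals of step $t$ converge. Induction on $t$ and the master theorem complete the proof.
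\end{proof}

\section{Energy identities: Proof of Theorem \ref{thm:smooth}}\label{app:energy}

For a row vector $c$, write $g_c=\sum_\gamma c^\gamma g^\gamma$. If its entries sum to zero, write $a_c=\sum_\gamma c^\gamma a^\gamma$, so that $\ip{a_c}{a_{c'}}=-\frac12cXc'^\top$. We only differentiate inner products, and these do not depend on the choice of representing vectors. For constant $c,c'$, summing to zero in the first identity, \eqref{eq:ode} reads
\begin{align}
\partial_u\ip{a_c}{a_{c'}}&=\ip{g_{c\kappa}}{g_{c'\kappa}}+\ip{a_{c\kappa m}}{a_{c'}}+\ip{a_c}{a_{c'\kappa m}}+\tfrac14c(X\circ X)c'^\top,\label{eq:aa}\\
-\partial_u\ip{g_c}{g_{c'}}&=\ip{a_{cm}}{a_{c'm}}+\ip{g_{cm\kappa}}{g_{c'}}+\ip{g_c}{g_{c'm\kappa}}-c(X\circ\Gamma)c'^\top.\label{eq:gg}
\end{align}
Fix $\beta$ and put $v_\gamma=a^\gamma-a^\beta$. For $\partial_u\ip{v_\gamma}{v_\delta}$, the last term of \eqref{eq:aa} equals
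\begin{equation}\label{eq:quartic}
\tfrac14\big(|v_\gamma-v_\delta|^4-|v_\gamma|^4-|v_\delta|^4\big)
=\ip{v_\gamma}{v_\delta}^2+\tfrac12|v_\gamma|^2|v_\delta|^2-\ip{v_\gamma}{v_\delta}\big(|v_\gamma|^2+|v_\delta|^2\big).
\end{equation}
For any pass $\alpha$, define
\[
\rho^\alpha=\sum_\gamma\kappa^{\alpha\gamma}g^\gamma,\qquad \Lambda^\alpha=\sum_\gamma\kappa^{\alpha\gamma}(a^\gamma-a^\alpha)\otimes g^\gamma .
\]

\begin{proof}[Proof of Theorem \ref{thm:smooth}]
\emph{Step 1: forward energy.} Suppose that a row vector $k(u)$ solves $\partial_uk=km\kappa-X^\beta\circ k+j$. In $\partial_u|g_k|^2$, the contribution of $km\kappa$ cancels the two middle terms of \eqref{eq:gg}. Moreover $X^{\gamma\delta}-X^{\beta\gamma}-X^{\beta\delta}=-2\ip{v_\gamma}{v_\delta}$. Therefore
\begin{equation}\label{eq:E1}
\partial_u|g_k|^2=-|a_{km}|^2-2\Big|\sum_\gamma k^\gamma v_\gamma\otimes g^\gamma\Big|^2+2\ip{g_j}{g_k}.
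\end{equation}
Taking $k=\kappa^\beta$ and $j=-P^\beta$ gives $\partial_u|\rho^\beta|^2+2|\Lambda^\beta|^2\le2|U^\beta||\rho^\beta|$. Since $|\rho^\beta|\to0$ as $u\to0$,
\begin{equation}\label{eq:b1}
\sup_u|\rho^\beta|\le B,\qquad \int_0^1|\Lambda^\beta|^2\,du\le B^2 .
\end{equation}
The same bounds hold for $\alpha$.

\emph{Step 2: backward energy.} Put $\Pi=\sum_\delta m^{\beta\delta}v_\delta\otimes v_\delta$ and $Q=g_{m^\beta\kappa}$. Differentiate the squared norm of $\nu^\beta=\sum_{\delta\ne\beta}m^{\beta\delta}v_\delta$. The term $m\kappa m$ in the equation for $m$ cancels the two middle terms of \eqref{eq:aa}. The term $X\circ m$ cancels the last term of \eqref{eq:quartic}. What remains is the first of the two identities
\begin{align*}
\partial_u|\nu^\beta|^2&=|Q|^2+|\Pi|^2+\tfrac12(\tr\Pi)^2-4\ip{\Lambda^\beta}{\nu^\beta\otimes g^\beta},\\
\partial_u|g^\beta|^2&=-|\nu^\beta|^2-2\ip Q{g^\beta}.
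\end{align*}
The second is a case of \eqref{eq:gg}. Hence $Z=|\nu^\beta|^2+|g^\beta|^2$ satisfies
\[
-\partial_uZ+|\Pi|^2+\tfrac12(\tr\Pi)^2\le(1+2|\Lambda^\beta|)Z,\qquad Z(1)=|\nu^\beta(1)|^2 .
\]
By Gronwall's lemma and \eqref{eq:b1},
\begin{equation}\label{eq:b2}
\sup_u\big(|\nu^\beta|^2+|g^\beta|^2\big)+\int_0^1\big(|\Pi|^2+(\tr\Pi)^2\big)du\le C_B|\nu^\beta(1)|^2 .
\end{equation}

\emph{Step 3: difference of two forward passes.} Put
\[
v=v_\alpha,\qquad k=\kappa^\alpha-\kappa^\beta,\qquad \Delta=U^\alpha-U^\beta,\qquad \tilde\Lambda=\sum_\gamma k^\gamma v_\gamma\otimes g^\gamma .
\]
Then $k$ solves the equation of Step 1 with $j^\gamma=P^{\beta\gamma}-P^{\alpha\gamma}+\kappa^{\alpha\gamma}(X^{\beta\gamma}-X^{\alpha\gamma})$. We have
\[
X^{\beta\gamma}-X^{\alpha\gamma}=2\ip{a^\gamma-a^\alpha}v+|v|^2=2\ip{v_\gamma}v-|v|^2 .
\]
So for any backward vector $x$,
\begin{equation}\label{eq:j}
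\ip{g_j+\Delta}x=2\ip{\Lambda^\alpha}{v\otimes x}+|v|^2\ip{\rho^\alpha}x=2\ip{\Lambda^\beta+\tilde\Lambda}{v\otimes x}-|v|^2\ip{\rho^\alpha}x .
\end{equation}
Add \eqref{eq:E1} to $\partial_u|v|^2=-\frac12|v|^4+|g_k|^2+2\ip{a_{km}}v$. Use the first form of \eqref{eq:j}, together with $2|v|^2|\rho^\alpha||g_k|\le\frac12|v|^4+2|\rho^\alpha|^2|g_k|^2$. For $\tilde Z=|v|^2+|g_k|^2$ this gives
\[
\partial_u\tilde Z+2|\tilde\Lambda|^2\le2\big(1+|\Lambda^\alpha|+|\rho^\alpha|^2\big)\tilde Z+|\Delta|^2 .
\]
Since $i(\alpha)=i(\beta)$, we have $\tilde Z(0+)=0$. Hence
\begin{equation}\label{eq:b3}
\sup_u\big(|v|^2+|g_k|^2\big)+\int_0^1|\tilde\Lambda|^2\,du\le C_B\|\Delta\|^2 .
\end{equation}
Together with \eqref{eq:b2}, this proves \eqref{eq:lip}.

\emph{Step 4: pairing the two passes.} By \eqref{eq:gg} and the equation for $k$,
\[
\partial_u\ip{g^\beta}{g_k}=\ip{g^\beta}{g_j}-\ip{\nu^\beta}{a_{km}}-\ip Q{g_k}.
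\]
By \eqref{eq:aa}, \eqref{eq:quartic} and the equation for $m$,
\[
\partial_u\ip{\nu^\beta}v=\ip Q{g_k}+\ip{\nu^\beta}{a_{km}}-2\ip{\Lambda^\beta}{v\otimes g^\beta}+\ip\Pi{v\otimes v}+\tfrac12|v|^2\tr\Pi-|v|^2\ip{\nu^\beta}v .
\]
Let $J=\ip{g^\beta}{g_k}+\ip{\nu^\beta}v$. Adding the two lines and using the second form of \eqref{eq:j},
\[
\partial_uJ+\ip{g^\beta}\Delta=2\ip{\tilde\Lambda}{v\otimes g^\beta}+\ip\Pi{v\otimes v}+|v|^2\Big(\tfrac12\tr\Pi-\ip{\rho^\alpha}{g^\beta}-\ip{\nu^\beta}v\Big).
\]
By \eqref{eq:b1}, \eqref{eq:b2}, \eqref{eq:b3} and $\|\Delta\|\le2B$, the right-hand side has $L^1$ norm at most $C_B|\nu^\beta(1)|\|\Delta\|^2$. Finally, $J(0+)=0$ and $J(1)=\ip{\nu^\beta(1)}{v(1)}$. This proves \eqref{eq:taylor}.
\end{proof}

\section{Long-time behavior: Proof of Theorems \ref{thm:global} and \ref{thm:feature}}\label{app:global}

\subsection{Reduction by symmetry}

Consider the permutations of the inputs that preserve the labels. In the multiclass case, include those that permute the classes, acting simultaneously on the output coordinates. These transformations preserve $\cL$ and the system \eqref{eq:PR}, \eqref{eq:ode}--\eqref{eq:f}. By uniqueness and induction on the step, the outputs and residuals are invariant. Under Assumption \ref{as:2}, every invariant array with zero sum over $i$ is a multiple of $\hat y$.

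Let $\Psi(F)=\cL(F\hat y)$ and $e=-\Psi'$. It follows that the centered outputs at step $t$ equal $F_t\hat y$ for some $F_t$, and that
\[
F_0=0,\qquad \cL_t=\Psi(F_t),\qquad r_{(t,i)}=-e_t\hat y_i,\quad\text{where }e_t=e(F_t).
\]
The function $e$ is nonincreasing. For the square loss, $e(F)=Y-F$. For the other losses, $e>0$ and $\Psi(F)\to0$ as $F\to\infty$.

Let $U_t=U^{(t,i)}$, which does not depend on $i$. While $e_t>0$, define
\[
\tau_t=\eta e_t,\qquad V_t=\sum_{j<t}\tau_jA_j,\qquad G_t=\frac1{e_t}\sum_ig^{(t,i)} .
\]
We view $V_t$ and $A_t$ as linear maps from feature space to $\R^K$. By \eqref{eq:f}, \eqref{eq:PR} and \eqref{eq:bc},
\[
F_t=\ip{V_t}{A_t},\qquad U_{t+1}=U_t+\lambda\tau_tG_t,\qquad \nu^{(t,i)}(1)=-e_tV_t^\top\hat y_i .
\]
Since $X(1)=2$ off the diagonal at step $0$, we have $|a_c(1)|=|c|$ for zero-sum vectors $c$ supported on that step. In particular $|A_0|=1$.

Let $(U',A')$ belong to any other step, and suppose that $\|U_t\|,\|U'\|\le B$. Summing Theorem \ref{thm:smooth} over the inputs gives, with $C$ depending only on $B$ and $n$,
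\begin{equation}\label{eq:sum}
\begin{gathered}
|A'-A_t|\le C\|U'-U_t\|,\qquad \|G_t\|\le C|V_t|,\\
\Big|\ip{V_t}{A'-A_t}-\int_0^1\ip{G_t}{U'-U_t}\,du\Big|\le C|V_t|\,\|U'-U_t\|^2 .
\end{gathered}
\end{equation}
In particular $G_0=0$, $U_1=0$, $A_1=A_0$ and $F_1=\tau_0$.

\subsection{Proof of Theorem \ref{thm:global}}

\begin{proof}
In case (a), let $F_*=Y$. In case (b), choose $F_*>0$ with $\Psi(F_*)\le\omega$, and set $\delta=\frac12$. Put
\[
\Theta_t=|A_t|^2+\lambda\|G_t\|^2,\qquad S_t=\sum_{j<t}\tau_j|A_j|\ge|V_t|,\qquad M_t=F_t/S_t\le|A_t|\quad(t\ge1).
\]
Then $M_1=1$ and $S_1=\eta e(0)$. Constants in this proof may depend on $\lambda$, $F_*$ and the labels, but not on $t$ or $\eta$.

\emph{One step.} Suppose that
\begin{equation}\label{eq:ball}
0\le F_t<F_*,\qquad S_t\le2F_*,\qquad \|U_t\|\le2\sqrt\lambda\,F_* .
\end{equation}
Then $0<\tau_t\le\eta e(0)$, and $\Theta_t\le C$ by \eqref{eq:sum}. For small $\eta$ we thus have $\|U_{t+1}\|\le2\sqrt\lambda F_*+1$ and $S_{t+1}\le2F_*+1$. Write
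\[
F_{t+1}-F_t=\tau_t|A_t|^2+\ip{V_t}{A_{t+1}-A_t}+\tau_t\ip{A_t}{A_{t+1}-A_t}.
\]
By \eqref{eq:sum}, the second term is $\lambda\tau_t\|G_t\|^2+O(\tau_t^2\Theta_t)$, and the third is $O(\tau_t^2\Theta_t)$. So, with $\xi=C\eta$,
\begin{equation}\label{eq:descent}
|F_{t+1}-F_t-\tau_t\Theta_t|\le\xi\,\tau_t\Theta_t .
\end{equation}
For $t\ge1$ we have $\tau_t|A_t|^2\ge M_t(S_{t+1}-S_t)$. Also $1-\xi x\ge(1-x)^\xi$ for $x,\xi\in[0,1]$. Taking $x=1-S_t/S_{t+1}$, we deduce from \eqref{eq:descent} that
\begin{equation}\label{eq:margin}
M_{t+1}\ge\Big(\frac{S_t}{S_{t+1}}\Big)^{\xi}M_t+(1-\xi)\frac{\lambda\tau_t\|G_t\|^2}{S_{t+1}} .
\end{equation}

\emph{Induction.} Let $\psi(\eta)=\big(\eta e(0)/(2F_*+1)\big)^{\xi}$, which tends to $1$ as $\eta\to0$. Take $\eta$ so small that $\xi\le\delta/2$ and $1-\delta/2\le\psi(\eta)^2\le1$. We claim that \eqref{eq:ball} holds, and $|A_t|\ge\psi(\eta)$, as long as $F_0,\dots,F_t<F_*$.

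This is clear for $t=0$. Suppose that it holds at all steps before $t$. Multiplying the inequalities \eqref{eq:margin} gives $|A_t|\ge M_t\ge(S_1/S_t)^\xi\ge\psi(\eta)$. For $j<t$ we have $(1-\xi)\sqrt{\Theta_j}\ge\frac12$, so \eqref{eq:descent} gives $\tau_j\sqrt{\Theta_j}\le2(F_{j+1}-F_j)$. Summing over $j$ yields $S_t\le2F_t$ and $\|U_t\|\le2\sqrt\lambda F_t$. This proves the claim.

For all such $t$, \eqref{eq:descent} now gives
\[
(1-\delta)\eta e_t\le F_{t+1}-F_t\le C\eta e_t .
\]
In case (a), take also $C\eta<1$. Then $0<e_{t+1}\le(1-(1-\delta)\eta)e_t$. So $F_t<Y$ for all $t$, and the bound on $\cL_t=e_t^2/2$ follows. In case (b), $F_t$ increases by at least $\eta e(F_*)/2$ per step until it reaches $F_*$. This takes at most $1+2F_*/(\eta e(F_*))$ steps.
\end{proof}

\subsection{Proof of Theorem \ref{thm:feature}}

\begin{proof}
The system \eqref{eq:ode}--\eqref{eq:bc} is invariant under
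\[
(X,\Gamma,\kappa,m,P,R)\mapsto(X,\lambda^2\Gamma,\kappa/\lambda,\lambda m,P/\lambda,\lambda R).
\]
For the square loss, this corresponds to replacing $\lambda$ by $1$ and the labels $y$ by $\sqrt\lambda\,y$. So we may assume $\lambda=1$. In this proof, constants depend only on $n$.

\emph{Step 1: the first hidden gradient.} The rows of $m$ and $\Gamma$ vanish at step $0$, and the features at steps $0$ and $1$ coincide. For $j\ne i$, the equation for $m$ therefore gives $m^{(1,i),(0,j)}(u)=u^2m^{(1,i),(0,j)}(1)$. Write $\nu_i=\nu^{(1,i)}(1)$, so that $\sum_i\nu_i=0$. Since $X=2/u$ between different inputs, $\ip{\nu^{(1,i)}}{\nu^{(1,j)}}(u)=u^3\ip{\nu_i}{\nu_j}$. Solving the equation for $\Gamma$, we find
\[
\Gamma^{(1,i),(1,i)}=\tfrac14(1-u^4)|\nu_i|^2,\qquad \Gamma^{(1,i),(1,j)}=\tfrac12u^2(1-u^2)\ip{\nu_i}{\nu_j}\quad(i\ne j).
\]
These entries sum to $\frac14(1-u^2)^2\sum_i|\nu_i|^2$. As $\nu_i=-e_1\tau_0A_0^\top\hat y_i$, we obtain $\|G_1\|=h_0\tau_0$, where
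\[
h_0^2=\frac2{15}\sum_{i,j}\ip{\hat y_i}{\hat y_j}^2\ge\frac2{15n}.
\]

\emph{Step 2: the hidden gradient persists.} Let $\theta_t=\sum_{j<t}\tau_j$ and $\theta_*=c_0\min(Y,1)$, with $c_0$ small. Induction using \eqref{eq:sum} with $B=1$ shows that, while $\theta_t\le\theta_*$,
\[
\|U_t\|+|A_t-A_0|\le C\theta_t^2,\qquad |V_t-\theta_tA_0|\le C\theta_t^3,\qquad F_t\le2\theta_t\le Y/2 .
\]
In particular $\tau_t\ge\eta Y/2$ during this period, so $\theta_t$ eventually exceeds $\theta_*$.

Fix $t\ge1$ with $\theta_t\le\theta_*$. Change the rows of $P$ at step $t+1$ so that this step has $U'=\theta_tG_1/\|G_1\|$, and let $A'$ be the resulting value of $A$. The new arrays are admissible, and by causality the earlier steps are unchanged. Applying \eqref{eq:sum} at step $1$, where $V_1=\tau_0A_0$, gives
\[
|A'-A_0|\le C\theta_t,\qquad \ip{A_0}{A'-A_0}\ge h_0\theta_t-C\theta_t^2 .
\]
Combining this with the preceding estimates and with \eqref{eq:sum} at step $t$,
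\[
h_0\theta_t^2-C\theta_t^3\le\ip{V_t}{A'-A_t}\le\|G_t\|(\theta_t+C\theta_t^2)+C\theta_t^3 .
\]
Hence $\|G_t\|\ge h_0\theta_t/2$ if $c_0$ is small.

\emph{Step 3: the gain is kept.} For the steps just considered we have $\tau_t\le\tau_0\le\theta_t$, and so $S_{t+1}\le2\theta_{t+1}\le4\theta_t$. For small $\eta$, summing over these steps gives
\[
\sum_t\frac{\tau_t\|G_t\|^2}{S_{t+1}}\ge c\sum_t(\theta_{t+1}^2-\theta_t^2)\ge c(\theta_*^2-\tau_0^2)\ge c\,\theta_*^2 .
\]
Inequality \eqref{eq:margin} holds for all $t\ge1$. Iterating it, we get $|A_t|\ge M_t\ge\psi(\eta)(1+c\,\theta_*^2)$ for all large $t$. Since $\psi(\eta)\to1$ as $\eta\to0$, the theorem follows.
\end{proof}

\end{document}
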